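# Trading Interviews for Data in Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fairness-aware machine learning (FAML) often produces a shortlist for human interviewers instead of a final decision. Xu and Zhang (2024) argued that this *screening* task differs in kind from *selection*, using a theory in which the applicant distribution is known. We study the case in which it must be learned. With $n$ records, $e^D$ candidate rules, and a selection rate $s$, selection has worst-case regret of order at least $\sqrt{sD/n}$, even if it may read the protected attribute. For a group-blind shortlist enlarged by a factor $K=1+\varepsilon\le 2$, we prove that the minimax regret is of order $D/(\varepsilon n)+\sqrt{s/n}$ once $\varepsilon^2ns\ge D$, with the adverse-impact constraint met exactly. The second term comes from uncertainty about hiring cutoffs. It does not depend on $D$, and for longer shortlists it decays as $e^{-\Theta(K)}$. If interviews return one noisy bit of validity $\gamma$, the first term becomes $D/(\gamma\varepsilon n)$, again with a matching lower bound. Finally, one shortlist can serve every quota and every quality threshold for $G$ groups at once, with a shortfall whose optimal decay is $e^{-K/G}$. No result needs a margin condition or a correctly specified model.

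**Key words:** fairness, machine learning, screening, selection, minimax regret

## 1 Introduction

A firm that uses Machine Learning (ML) in hiring faces two fairness requirements. Its algorithm should not read protected attributes, and its hires should not exhibit adverse impact. Lipton et al. (2018) showed that an algorithm meeting both requirements may lose quality and rank candidates badly within a group. This finding has supported proposals to give algorithms access to group membership.

Xu and Zhang (2024) proposed another remedy. They observed that ML usually decides who is interviewed, and that an interview limits the damage of a risky choice. An algorithm designed for screening should therefore pursue a different goal from one designed for selection.

Their theory takes the applicant distribution as known, and they leave the effect of estimation error to future work. Yet performance records come from a firm's own employees, so they are scarce relative to the complexity of modern models. The algorithm risks choosing the wrong *rule* as well as the wrong candidate. How much of this risk can interviews remove, and what should the algorithm optimize to take advantage of them?

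We show that the risk has two parts. The first is not knowing which rule is best. A slightly longer shortlist reduces its cost from order $\sqrt{sD/n}$ to order $D/n$, even when interviews are only weakly informative. The second is not knowing where the hiring cutoffs will fall. A slightly longer shortlist cannot remove this part. We prove that it is free of model complexity and that it falls exponentially, and no faster, as the shortlist grows. We also find the exact exponential rate at which a longer shortlist makes it unnecessary to specify a goal at all.

Section 2 reviews related work. Section 3 sets up the model, and Section 4 develops the algorithm. Section 5 states the three theorems, and Section 6 discusses their implications and limits. All proofs are in the Appendix.

## 2 Literature Review

### 2.1 FAML Algorithms and Screening

Most finite-sample guarantees for FAML concern final decisions. Agarwal et al. (2018) and Donini et al. (2018) bound both the loss and the fairness violation at square-root rates in model complexity. We borrow from the former the use of multipliers to generate weighted learning problems. Zeng et al. (2024) and Hou and Zhang (2024) derive minimax rates under smoothness and margin conditions. The latter also show that the excess risk of group-blind classification can approach a constant under a stringent constraint.

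On screening, Emelianov et al. (2019) study multistage fairness with a known distribution. Wang et al. (2022) calibrate a given classifier so that its shortlist contains enough qualified candidates, and Okati et al. (2023) study the within-group fairness of such classifiers. Cohen et al. (2019) learn to retain an optimal assignment when candidates' values are visible on arrival. To our knowledge, the minimax tradeoff between training data and shortlist size under a fairness constraint has not been determined.

### 2.2 Fast Rates and Multiple Goals

That a small amount of downstream help can speed up learning is a known idea. Bousquet and Zhivotovskiy (2021) obtain fast rates when abstention costs slightly less than guessing, and Sawarni et al. (2025) extend this to policy learning. Bhaskara et al. (2023) obtain constant online regret by comparing two options before acting. Casacuberta and Hardt (2026) show that a flexible budget can lower the sample complexity of allocating treatment across strata. Our champion–challenger step follows this line of work and the star algorithm of Audibert (2007). These models have no quota-constrained second stage, so they do not exhibit the cutoff term or its exponential decay.

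Our third theorem is motivated by omniprediction (Gopalan et al. 2022), in which one predictor serves many losses. Its proof adapts the specialists technique of Freund et al. (1997). A logarithmic overhead for serving all monotone objectives also appears, for a different problem, in Cohen's (2015) work on weighted sampling.

## 3 Selection vs. Screening with Finite Training Data

### 3.1 ML for Screening Task

**Population of Candidates:** We use the model of Xu and Zhang (2024) with bounded quality. A candidate $\langle\mathbf x,v,y\rangle\sim\Gamma$ has characteristics $\mathbf x$, a group label $v\in\{0,1\}$, and quality $y\in[0,1]$. The minority share $p=\Pr\{v=1\}\in(0,1)$ is known. The firm may hire a fraction $s\le1/2$ of the population, with an adverse-impact ratio (AIR) of at least $r\in(0,1]$. Filling all seats thus requires a minority mass of at least
$$m=\frac{rsp}{1-p+rp}\le ps.$$

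**Shortlists and Interviews:** A *blind rule* shortlists a candidate with probability $L(\mathbf x)$. Its *size* is $\mathbb E[L]$, and it is *adequate* if $\mathbb E[vL]\ge m$. The interview observes $v$ and $y$ and hires with probability $T(\mathbf x,v,y)$. Writing $N_g=\mathbb E[LT\,\mathbb 1(v=g)]$, the final selection quality is
$$U(L)=\sup_T\left\{\mathbb E[yLT]:\ N_0+N_1\le s,\ \ \frac{N_1}{p}\ge r\,\frac{N_0}{1-p}\right\}.\tag{1}$$
The AIR constraint always holds exactly, so estimation error shows up only as lost quality.

**Benchmark:** The learner has a class $\mathcal H$ of at most $e^D$ binary blind rules. Each has size at most $b$, where $b\ge s$, and at least one is adequate. Randomized rules are covered by appending a lottery number to $\mathbf x$. Let
$$\mathrm{OPT}=\max\{U(h):h\in\mathcal H\text{ adequate}\}.$$
If $b=s$, everyone chosen by an adequate rule can be hired, so OPT is the quality of the best fair *selection* rule in $\mathcal H$. If $b>s$, it is the quality of the best *screening* rule.

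**DEFINITION 1 (MINIMAX REGRET).** A learner with multiplier $K\ge1$ maps $\mathcal H$ and $n$ independent records from $\Gamma$ to a blind rule $\hat L$ of size at most $Kb$. Its regret is $\mathrm{OPT}-\mathbb E\,U(\hat L)$. We write $R(K)$ for the infimum over learners of the worst-case regret over $(\mathcal H,\Gamma)$.

Throughout, $\varepsilon=\min\{K-1,1\}$, $n\ge3$, and $\ln n\le D\le ns$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $p$ and $r$.

### 3.2 Comparison between Selection and Screening

Suppose two rules look equally good on the data. A selection algorithm must commit to one of them or to a mixture. A screening algorithm can keep one rule whole and add some candidates endorsed only by the other. The comparison between the rules is noisy only if they disagree on many valuable candidates, and in that case the additions are valuable too.

A second difficulty is harder to remove. Suppose rules A and B share a large core of excellent majority candidates, which leaves either 10 or 40 majority seats open. Rule A adds 10 majority candidates of quality 1, and rule B adds 40 of quality $1/2$. Each set is hidden among many unqualified candidates. With 10 open seats, A gains 10 and B gains 5. With 40 open seats, A gains 10 and B gains 20.

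The number of open seats is a small difference between two large numbers, so the data may not reveal it. Interviewing a small fraction of the other rule's candidates recovers only a small fraction of the loss. This dilemma can occur at many scales at once.

## 4 Design of the FAML Screening Algorithm

We split the data into three equal parts. In this section and in the upper-bound proofs of Theorems 1 and 2, $n$ denotes the size of each part, which changes only constants. Let $\hat{\mathbb E}$ be the average over the first part.

### 4.1 Prediction Targets

For each *level* $t\in\Lambda=\{1/n,\dots,1\}$ and $j\in\{1,2\}$, define
$$\chi_{1t}=\mathbb 1(y\ge t),\qquad \chi_{2t}=v\,\mathbb 1(y\ge t),\qquad F_{jt}(L)=\mathbb E[L\chi_{jt}].$$
With $\omega_1=0$ and $\omega_2=s-m$, let
$$V_t(L)=\min\{s,\ \omega_1+F_{1t}(L),\ \omega_2+F_{2t}(L)\},\qquad V(L)=\frac1n\sum_{t\in\Lambda}V_t(L).\tag{2}$$
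For an adequate shortlist, $V_t$ is the largest possible mass of hires with quality at least $t$, and $V$ equals $U$ up to rounding (Lemma 1). A *target* $z$ is a nonnegative combination of the $\chi_{jt}$ whose coefficients sum to at most one.

### 4.2 Guarding against the Wrong Rule

Put $\lambda=\varepsilon/16$ and keep the rules that appear nearly adequate:
$$\hat{\mathcal H}=\{h\in\mathcal H:\hat{\mathbb E}[vh]\ge(1-2\lambda)m\}.$$
If this set is empty, use $\mathcal H$. Given a target $z$, choose a *champion* $a$ and a *challenger* $a'$, and combine them:
$$a\in\arg\max_{h\in\hat{\mathcal H}}\hat{\mathbb E}[zh],\qquad a'\in\arg\max_{h\in\hat{\mathcal H}}\hat{\mathbb E}[zh(1-a)],\qquad M=a+\frac\varepsilon2a'(1-a).\tag{3}$$
The challenger earns credit only for candidates whom the champion rejects.

### 4.3 Guarding against the Wrong Cutoff

Let $\Delta=\sqrt{s/n}$ and $\ell=C_0D$, for a large absolute constant $C_0$. Let $J$ be the largest positive integer with $56J+86\le K$ and $2^{-J}\Delta\ge\ell/n$. Set $\eta=2^{-J}\Delta$ and $\sigma=2^J\Delta$. We build a *reserve list* $S$ in three steps.

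1. For each pair $(j,t)$, choose seven rules from $\hat{\mathcal H}$ in turn, each maximizing the increase in the empirical $\chi_{jt}$-mass of their union. Let $B_{jt}$ be the union and $u_{jt}$ the seventh increase.
2. For $k=0,\dots,2J+2$, let $t_{jk}$ be the largest level with $u_{jt}>2^k\eta$, or $0$ if there is none.
3. Let $S$ be the union of the $B_{jt}$ over both $j$ and all $t\in\Lambda$ of the form $t_{jk}$ or $t_{jk}+1/n$.

Call $(j,t)$ *open* if $t\le t_{j,2J+2}$, and *settled* otherwise. Lemma 5 shows that $S$ nearly matches every rule on settled pairs and has a surplus over every rule on open pairs. That surplus absorbs errors in the cutoffs.

If no such $J$ exists, set $J=0$, $\eta=\Delta$, $\sigma=0$, and $S=0$, and call every pair open.

### 4.4 The Complete Algorithm

Let $\kappa_t$ be the minimum of $s$ and the values $\omega_j+F_{jt}(S)$ over settled $(j,t)$. Let $\hat\kappa_t$ be the same minimum computed on the third part of the data.

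For each level, keep multipliers $q_{jt}\ge0$ on its open pairs, with $\sum_jq_{jt}\le1$, starting at zero. For each record $i=1,\dots,n$ in the second part, do the following.

1. Compute $M_i$ from Equation 3 with the target $z=\frac1n\sum_{(j,t)\text{ open}}q_{jt}\chi_{jt}$.
2. For each open pair, set $g_{ijt}=\omega_j+M_i(\mathbf x_i)\chi_{jt}(v_i,y_i)+\sigma-\hat\kappa_t$.
3. Subtract $\mu g_{ijt}$ from $q_{jt}$, where $\mu=\eta/s$, and project each level's multipliers back onto their feasible set.

With $\bar M=\frac1n\sum_iM_i$, the output is
$$\hat L=1-(1-\bar M)(1-S)(1-\varepsilon s/2).\tag{4}$$
The last factor is a small lottery that makes the shortlist adequate. The algorithm accesses $\mathcal H$ only through $O(n)$ weighted maximizations under an empirical fairness constraint.

## 5 Mathematical Analysis

We ask three questions. How does regret depend on the number of interviews? Does the benefit survive when interviews are unreliable? How long must a shortlist be if the algorithm is given no goal?

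### 5.1 The Value of Interviews

**THEOREM 1.** *For every $K\ge1$,*
$$R(K)\le C\min\left\{\sqrt{\frac{sD}{n}},\ \frac{D}{\varepsilon n}\right\}+Ce^{-cK}\sqrt{\frac sn}.\tag{5}$$
*If $Kb\le c$, then*
$$R(K)\ge c\min\left\{\sqrt{\frac{sD}{n}},\ \frac{D}{\varepsilon n\ln(2K)}\right\}+ce^{-CK}\sqrt{\frac sn}.\tag{6}$$
*The lower bound holds even if the learner knows the distribution of $\mathbf x$. Its first term holds even if the learner's rule may read $v$ and its hires are exempt from the AIR constraint.*

The case $K=1$, $b=s$ covers selection. To lose at most $\theta$ in quality per seat, selection needs $ns$ of order at least $D/\theta^2$, with or without the protected attribute. For $1<K\le2$ and $\theta\le\varepsilon$, blind screening needs $ns$ of order
$$\frac{D}{\varepsilon\theta}+\frac1{\theta^2}.$$
Model complexity no longer multiplies $1/\theta^2$. Each further constant increase in $K$ halves the bound on the cutoff term, and $K=O(\log n)$ gives regret $O(D/n)$. When $D$ is polylogarithmic in $ns$, Inequality 6 shows that $K=\Omega(\log(ns))$ is necessary for this rate.

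The theorem also covers group-aware benchmarks. Replace each binary selection rule $f(\mathbf x,v)$ by the blind rule $h=\max_vf(\mathbf x,v)$. If $f$ is fair, the interview $T=f$ shows that $U(h)\ge\mathbb E[yf]$. If $\zeta\le\Pr\{v=1|\mathbf x\}\le1-\zeta$ everywhere, one may take $b=s/\zeta$.

### 5.2 Noisy Interviews

Now suppose an interview reveals $v$ and a bit $w$, with $\Pr\{w=1|\mathbf x,v,y\}=\alpha(y)$ for a known function $\alpha$. It has *validity* $\gamma\in(0,1]$ if $\alpha(y)-\alpha(y')\ge\gamma(y-y')$ whenever $y\ge y'$. Hiring may use $\mathbf x,v,w$ and head counts, but not $y$. It must satisfy the constraints in Equation 1. Regret is OPT minus the expected total quality of the hires.

**THEOREM 2.** *Let $b=s$, $1<K\le2$, and $\gamma^2\varepsilon^2ns\ge CD$. For every interview of validity $\gamma$, there are a learner and a hiring procedure with regret at most*
$$C\left(\frac{D}{\gamma\varepsilon n}+\sqrt{\frac sn}\right).\tag{7}$$
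*If $s\le c$ and $\alpha(y)=(1-\gamma)/2+\gamma y$, every learner and hiring procedure has worst-case regret of at least this order.*

In the term that depends on the model, validity, extra interviews, and data enter only through their product. Halving validity can be offset by doubling either of the other two.

### 5.3 Screening without a Goal

Finally, let $v$ take $G$ values, and suppose the learner knows neither the quotas nor how quality will be valued. Define the *shortfall* of $L$ as
$$\mathrm{Sh}(L)=\max_{h\in\mathcal H}\ \max_{g}\ \max_{t\in\Lambda\cup\{0\}}\ \mathbb E[(h-L)\,\mathbb 1(v=g,\ y\ge t)].$$
Within each group, all but a mass $\mathrm{Sh}(L)$ of any rule's shortlist can be matched with candidates from $L$ at an equal or higher level. A small shortfall therefore protects every quota and every increasing valuation of the levels.

**THEOREM 3.** *Let $k=K/G\ge2$. There is a learner whose blind rule has size at most $Kb$ and satisfies, with probability at least $1-1/n$,*
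$$\mathrm{Sh}(\hat L)\le15\,b\,e^{-k}+\frac{2k(4D+\ln G)}{n}.\tag{8}$$
*Conversely, if $(k+1)^2\le\min\{n,1/(Gb)\}$, there are a distribution $\Gamma$ and a class of at most $G(k+1)^2$ rules for which every rule of size at most $Kb$ has shortfall at least $b\,e^{-k-2}$. This holds even if $\Gamma$ is known and the rule may read $v$.*

The two exponential terms agree up to an absolute constant. For two groups and $b=s$, a goal-free shortlist needs $K\ge\ln(ns)-4$ in the worst case to reach a shortfall of $\sqrt{s/n}$. A goal-oriented one reaches a cutoff term of that order at $K=2$.

## 6 Discussions

### 6.1 Policy, Managerial, and Research Implications

The distinction drawn by Xu and Zhang (2024) appears here as a separation between minimax rates. Access to the protected attribute does not relieve a selection algorithm of the slow rate, while a slightly longer blind shortlist does.

A new prediction target alone is not enough. Any learner that returns a rule in $\mathcal H$, or a mixture of such rules, is subject to the lower bound for $K=1$. Our algorithm spends the additional interviews on candidates whom a strong rival rule would accept.

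The algorithm also creates no new ranking reversals. If every rule in $\mathcal H$ is nondecreasing in a test score, so is Equation 4. No candidate can then improve the chance of an interview by scoring worse.

### 6.2 Limitations

The bounds in Theorem 1 match up to constants for each fixed $K$. As $K$ grows, they differ by $\ln(2K)$ in the first term and by the constant in the exponent of the second. We have not optimized constants or tested the algorithms empirically.

As in Xu and Zhang (2024), the applicant pool is a continuum, the records are representative of it, and the interview stage may use group membership to meet the AIR constraint. Our results concern the blindness of the ML stage. They do not establish that group-dependent decisions at the interview are lawful.

## References

Agarwal, A., A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. 2018. A reductions approach to fair classification. *ICML*.

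Audibert, J.-Y. 2007. Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Bhaskara, A., S. Gollapudi, S. Im, K. Kollias, K. Munagala. 2023. Online learning and bandits with queried hints. *ITCS*. arXiv:2211.02703.

Bousquet, O., N. Zhivotovskiy. 2021. Fast classification rates without standard margin assumptions. *Information and Inference*. arXiv:1910.12756.

Casacuberta, S., M. Hardt. 2026. Good allocations from bad estimates. arXiv:2601.05597.

Cohen, A., A. Hassidim, H. Kaplan, Y. Mansour, S. Moran. 2019. Learning to screen. arXiv:1902.04741.

Cohen, E. 2015. Multi-objective weighted sampling. arXiv:1509.07445.

Donini, M., L. Oneto, S. Ben-David, J. Shawe-Taylor, M. Pontil. 2018. Empirical risk minimization under fairness constraints. *NeurIPS*.

Emelianov, V., G. Arvanitakis, N. Gast, K. Gummadi, P. Loiseau. 2019. The price of local fairness in multistage selection. arXiv:1906.06613.

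Freund, Y., R. Schapire, Y. Singer, M. Warmuth. 1997. Using and combining predictors that specialize. *STOC*.

Gopalan, P., A. Kalai, O. Reingold, V. Sharan, U. Wieder. 2022. Omnipredictors. *ITCS*.

Hou, X., L. Zhang. 2024. Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.

Lipton, Z., J. McAuley, A. Chouldechova. 2018. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*.

Okati, N., S. Tsirtsis, M. Gomez Rodriguez. 2023. On the within-group fairness of screening classifiers. arXiv:2302.00025.

Sawarni, A., J. Jin, J. Whitehouse, V. Syrgkanis. 2025. Policy learning with abstention. arXiv:2510.19672.

Wang, L., T. Joachims, M. Gomez Rodriguez. 2022. Improving screening processes via calibrated subset selection. arXiv:2202.01147.

Xu, H., N. Zhang. 2024. Goal orientation for fair machine learning algorithms. *Production and Operations Management*.

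Zeng, X., G. Cheng, E. Dobriban. 2024. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix: Proofs

We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$.

### A.1 Preliminaries

**LEMMA 1.** *Every rule satisfies $U(L)\le V(L)+s/n$. If $L$ is adequate, then $U(L)\ge V(L)$.*

*Proof.* The AIR constraint is equivalent to $mN_0\le(s-m)N_1$. With $N_0+N_1\le s$, it implies $N_0\le s-m$. So the mass of hires with $y\ge t$ is at most $V_t(L)$. Rounding $y$ down to a multiple of $1/n$ loses at most $s/n$, which gives the first claim.

For the second, hire in decreasing order of $y$ until the seats or the candidates run out, skipping majority candidates once $N_0=s-m$. The mass hired with $y\ge t$ is
$$\min\{s,\ F_{2t}+\min\{F_{1t}-F_{2t},\,s-m\}\}=V_t(L).$$
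Either all seats are filled or all shortlisted minority candidates are hired. In both cases $N_1\ge m$, so the AIR constraint holds. ∎

**LEMMA 2.** *Let $\mathcal F$ be a finite family of functions into $[-1,1]$, let $\ell\ge\ln(2n|\mathcal F|)$, and fix $\nu\in(0,1/2]$. With probability at least $1-1/n$, every $f\in\mathcal F$ satisfies*
$$|\mathbb Ef-\hat{\mathbb E}f|\le\nu\,\hat{\mathbb E}f^2+\frac{\ell}{\nu n}.\tag{9}$$

*Proof.* Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, we have $\mathbb Ee^{\pm\nu f-\nu^2f^2}\le e^{\pm\nu\mathbb Ef}$. Multiply over the records, then apply Markov's inequality and a union bound. ∎

The next lemma is a variant of Zinkevich's (2003) bound.

**LEMMA 3.** *Let $\Pi$ be the Euclidean projection onto $P=\{q\ge0:\sum_jq_j\le1\}$. Let $q_1=0$ and $q_{i+1}=\Pi(q_i-\mu g_i)$, where $|g_{ij}|\le2$. With $\bar g=\frac1n\sum_ig_i$,*
$$\frac1n\sum_i\langle g_i,q_i\rangle\le\min\Big\{0,\ \min_j\bar g_j+\frac1{2\mu n}\Big\}+\frac{4\mu}n\sum_{i,j}(g_{ij})_-.$$

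*Proof.* For $q\in P$, the projection inequality gives
$$\mu\langle g_i,q_{i+1}-q\rangle\le\langle q_i-q_{i+1},q_{i+1}-q\rangle\le\tfrac12\big(\|q_i-q\|_2^2-\|q_{i+1}-q\|_2^2\big).$$
Hence $\sum_i\langle g_i,q_{i+1}-q\rangle\le\|q\|_2^2/(2\mu)$.

The projection subtracts a common nonnegative number from all coordinates and truncates at zero. So coordinate $j$ rises by at most $\mu(g_{ij})_-$ at step $i$. Its total fall is at most its total rise, because it starts at zero and stays nonnegative. Therefore $\sum_i\langle g_i,q_i-q_{i+1}\rangle\le4\mu\sum_{i,j}(g_{ij})_-$. Add the two bounds, and take $q$ to be zero or a unit coordinate vector. ∎

### A.2 Proof of Theorem 1: Upper Bound

Assume first that
$$\lambda^2nm\ge\ell.\tag{10}$$
Let $\mathcal F$ contain the functions $vh$, and all products of some $\chi_{jt}$ with a Boolean combination of at most eight rules. Since $D\ge\ln n$, we have $\ell\ge\ln(2n|\mathcal F|)$ for large $C_0$. Let $\mathcal E$ be the event that Inequality 9 holds for both $\nu=\lambda$ and $\nu=1/2$. Its complement contributes at most $2s/n$ to the regret. We condition on a first part of the data in $\mathcal E$. Every $f\in\mathcal F$ is an indicator, so $f^2=f$.

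**LEMMA 4.** *(a) Every adequate rule of $\mathcal H$ lies in $\hat{\mathcal H}$, and $\hat L$ is adequate. (b) For every target $z$ and every $h\in\hat{\mathcal H}$, the rule $M$ in Equation 3 satisfies $\mathbb E[zM]\ge\mathbb E[zh]-3\ell/(\lambda n)$.*

*Proof.* (a) By Inequality 10, $\ell/(\lambda n)\le\lambda m$. An adequate $h$ thus has $\hat{\mathbb E}[vh]\ge\frac{1-\lambda}{1+\lambda}m\ge(1-2\lambda)m$. Every $h\in\hat{\mathcal H}$ has
$$\mathbb E[vh]\ge(1-\lambda)(1-2\lambda)m-\lambda m\ge(1-4\lambda)m.$$
The rule $\bar M$ is at least the average of the champions, so it obeys the same bound. If the minority mass before the lottery is below $m\le p/2$, the lottery adds at least $\varepsilon sp/4\ge4\lambda m$.

(b) Let $A=\hat{\mathbb E}[zh(1-a)]$. The choices of $a$ and $a'$ give $\hat{\mathbb E}[za(1-h)]\ge A$ and $\hat{\mathbb E}[za'(1-a)]\ge A$. Inequality 9 for indicators extends by linearity to all targets. Since $M-h=a(1-h)-h(1-a)+\frac\varepsilon2a'(1-a)$,
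$$\mathbb E[z(M-h)]\ge\Big[(1-\lambda)-(1+\lambda)+\frac\varepsilon2(1-\lambda)\Big]A-\frac{3\ell}{\lambda n}.$$
The bracket is nonnegative. ∎

**LEMMA 5.** *For every $h\in\hat{\mathcal H}$, settled pairs satisfy $F_{jt}(S)\ge F_{jt}(h)-4\eta$, and open pairs satisfy $F_{jt}(S(1-h))\ge4\sigma$.*

*Proof.* The case $J=0$ is trivial. Otherwise fix $j$ and drop it from the notation.

The greedy increases are nonincreasing. After the seventh step no rule can add more than $u_t$, so $\hat{\mathbb E}[h(1-B_t)\chi_t]\le u_t$. The first greedy rule has at least the empirical mass of $h$, and the next six add at least $6u_t$. So $\hat{\mathbb E}[B_t(1-h)\chi_t]\ge6u_t$. Inequality 9 with $\nu=1/2$ and $\ell/n\le\eta$ gives
$$F_t(h(1-B_t))\le\tfrac32u_t+2\eta,\qquad F_t(B_t(1-h))\ge3u_t-2\eta.$$

Both $F_t(h(1-S))$ and $F_t(S(1-h))$ are nonincreasing in $t$. If $t\le t_k$, comparison with level $t_k$ gives
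$$F_t(S(1-h))\ge3\cdot2^k\eta-2\eta.\tag{11}$$
If $t>t_k$, comparison with level $t_k+1/n$, where $u\le2^k\eta$, gives
$$F_t(h(1-S))\le\tfrac32\cdot2^k\eta+2\eta.\tag{12}$$

For an open pair, Inequality 11 with $k=2J+2$ yields at least $2^{2J+2}\eta=4\sigma$. For a settled pair, take the least $k$ with $t>t_k$. If $k=0$, Inequality 12 suffices. Otherwise $t\le t_{k-1}$. Subtracting Inequality 12 at $k$ from Inequality 11 at $k-1$ gives $F_t(S)-F_t(h)\ge-4\eta$. ∎

**Size.** If $J\ge1$, the list $S$ is a union of at most $28(2J+3)$ rules, so $\hat L$ has size at most $(56J+86)b\le Kb$. If $J=0$, its size is at most $(1+\varepsilon)b$. Also $\sigma\le\Delta^2/\eta\le s$ when $J\ge1$. Hence $-s\le g_{ijt}\le2$ in both cases.

**Two sampling errors.** Let $\rho_t=|\hat\kappa_t-\kappa_t|$. We claim that $\mathbb E\rho_t^2\le2\Delta^2$. Consider a settled pair, with true mass $F$ and empirical mass $\hat F$, and the resulting error in $\min\{s,\omega_j+F\}$. If $F\le s$, this error is at most $|\hat F-F|$. If $F>s$, it is at most $(s-\hat F)_+\le(s/F)|\hat F-F|$. In either case its second moment is at most $s/n$, and there are at most two pairs.

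Next let
$$\xi_{jt}=\frac1n\sum_iM_i(\mathbf x_i)\chi_{jt}(v_i,y_i)-F_{jt}(\bar M),\qquad \xi_t=\max_j|\xi_{jt}|\,\mathbb 1(F_{jt}(\bar M)\le s).$$
The variable $n\xi_{jt}$ is a sum of martingale differences with conditional variances at most $F_{jt}(M_i)$. Keep the $i$th difference only if $\sum_{i'\le i}F_{jt}(M_{i'})\le ns$, a condition determined before record $i$. The stopped sum has second moment at most $ns$, and it equals $n\xi_{jt}$ whenever $F_{jt}(\bar M)\le s$. Thus $\mathbb E\xi_t^2\le2\Delta^2$.

**Comparison with the benchmark.** Let $h^*$ attain OPT. Let $q_{ijt}$ be the multipliers used in round $i$, and put $Z_t=\frac1n\sum_{i,j}q_{ijt}g_{ijt}$. By Lemma 5 for settled pairs,
$$\min\Big\{\kappa_t,\ \min_{j\text{ open}}\big(\omega_j+F_{jt}(h^*)\big)\Big\}\ge V_t(h^*)-4\eta.$$
The multipliers are nonnegative and sum to at most one, so
$$\sum_jq_{ijt}\big(\omega_j+F_{jt}(h^*)+\sigma-\hat\kappa_t\big)\ge V_t(h^*)-\kappa_t-4\eta-(\rho_t-\sigma)_+.$$
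Average over $t$, and use Lemma 4(b) to replace $h^*$ by $M_i$ on the left. The bracket then becomes the conditional mean of $g_{ijt}$. Therefore
$$\frac1n\sum_t\mathbb E[Z_t+\kappa_t]\ge V(h^*)-4\eta-\frac{3\ell}{\lambda n}-\frac1n\sum_t\mathbb E(\rho_t-\sigma)_+.\tag{13}$$

**Comparison with the output.** If $a_i$ is the champion in round $i$, then $1-M_i\ge(1-a_i)/2$. Since $\hat L\ge\bar M+S(1-\bar M)$, Lemma 5 gives $F_{jt}(\hat L)\ge F_{jt}(\bar M)+2\sigma$ on open pairs. Since also $\hat L\ge S$,
$$V_t(\hat L)\ge Y_t:=\min\Big\{\kappa_t,\ \min_{j\text{ open}}\big(\omega_j+F_{jt}(\bar M)+2\sigma\big)\Big\}.$$
Apply Lemma 3 at level $t$. Its last term is at most $8\mu s=8\eta$. If $Y_t=\kappa_t$, use the zero in its minimum. Otherwise use the index $j$ attaining $Y_t$, for which $F_{jt}(\bar M)\le s$. In both cases,
$$Z_t+\kappa_t\le V_t(\hat L)+8\eta+\Big(\xi_t+\rho_t+\frac1{2\mu n}-\sigma\Big)_+.\tag{14}$$

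**Conclusion.** If $J=0$, then $1/(2\mu n)=\Delta/2$, and the positive parts in Inequalities 13 and 14 have means $O(\Delta)=O(\eta)$. If $J\ge1$, then $1/(2\mu n)=\sigma/2$. The inequality $(u-\sigma/2)_+\le u^2/(2\sigma)$ shows that those means are $O(\Delta^2/\sigma)=O(\eta)$. By Lemmas 1 and 4(a), the regret is $O(D/(\varepsilon n)+\eta)$. The choice of $J$ gives $\eta=O(e^{-cK}\Delta+D/n)$. Inequality 10 gives $D/(\varepsilon n)=O(\sqrt{sD/n})$, so Inequality 5 follows.

If Inequality 10 fails, then $\varepsilon<\varepsilon_0:=16\sqrt{\ell/(nm)}$, and it suffices to achieve regret $O(\sqrt{sD/n})$. If $\varepsilon_0>1$, the trivial bound $s$ does so. Otherwise run the algorithm with multiplier $1+\varepsilon_0$ and divide its output by $1+\varepsilon_0$. The same interview remains feasible, so the division costs at most $\varepsilon_0s$. The regret is $O(D/(\varepsilon_0n)+\Delta+\varepsilon_0s)=O(\sqrt{sD/n})$. ∎

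### A.3 Proof of Theorem 1: Lower Bound

It suffices to prove the two terms separately. We use Pinsker's inequality in the form $\mathrm{TV}(P^n,P'^n)\le\sqrt{n\chi^2(P\|P')/2}$.

**The first term.** Let $Q=\lceil4K\rceil$ and $d=\lfloor D/\ln Q\rfloor$. Since $Kb\le c$, we have $Q\le1/b\le n\le e^D$, so $d\ge1$. Let $\mathbf x$ range over $d$ blocks of $Q$ cells, each cell of probability $b/d$, and one filler cell on which $y=0$. Let $v$ be independent of $(\mathbf x,y)$. The class $\mathcal H$ consists of the $Q^d$ rules that choose one cell per block. All are adequate.

Fix $\delta\in[\sqrt{d/(ns)},1]$ and put $u=1/(64n\delta^2)$, so that $ud\le s/64$. In each block, independently choose a uniformly random *special* cell. Quality is binary. The mass with $y=1$ is $u$ in each special cell and $(1-\delta)u$ in each other cell of a block. Hiring the qualified candidates in the special cells is feasible, so $\mathrm{OPT}\ge ud$.

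Fix a block, and let $\Gamma^\circ$ be obtained by making its special cell ordinary. Then
$$\chi^2(\Gamma^\circ\|\Gamma)=\frac{(\delta u)^2}u+\frac{(\delta u)^2}{b/d-u}\le2\delta^2u,$$
so the two sample distributions are within total variation $1/8$. Consider the value of $\hat L$ on the special cell minus its average over the block, where $\hat L$ is averaged over $v$ if it reads $v$. This statistic lies in $[-1,1]$. Averaged over the choice of special cells, its mean is zero under $\Gamma^\circ$, and hence at most $1/4$ under $\Gamma$.

The values of $\hat L$ on all block cells sum to at most $Kd$. Their expected sum over special cells is therefore at most $Kd/Q+d/4\le d/2$. The quality of any set of hires is at most $\mathbb E[y\hat L]$, whose expectation is at most $(1-\delta)uKd+\delta ud/2$. The average regret is thus at least
$$ud\,[\delta/2-(1-\delta)(K-1)].$$
Take $\delta=\min\{1,\max\{4(K-1),\sqrt{d/(ns)}\}\}$. The regret is then at least $ud\delta/4=d/(256n\delta)$. Since $d\ge D/(2\ln Q)$, and $\delta=1$ when $K\ge2$, this gives the first term.

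**The second term.** Let $I=\lceil32Ks/m\rceil$. For $i=1,\dots,I$, put $e_i=4^{-i}c_1\sqrt{s/n}$ and $y_i=2^{i-I}$, where $c_1$ is a small constant. Put $e_0=0$. For $j=0,\dots,I$, define $\Gamma_j$ on the following cells.

- A *core* has majority mass $s-m-e_j$ of quality 1 and minority mass $m/2+e_j$ of quality 0.
- Each cell $i=1,\dots,I$ has probability $b-s+m/2$, which is at least $bm/(2s)$. It has majority mass $e_i$ of quality $y_i$. Its other members are minority candidates of quality 0.
- A filler cell of quality 0 has the group composition that makes $\Pr\{v=1\}=p$.

Since $Kb\le c$, we may assume $(I+1)b\le\min\{p,1-p\}/2$. Also $e_i\le c_1s$. So these are distributions, with a common support and a common marginal of $\mathbf x$.

Let $h_i$ choose the core and cell $i$. There are $I\le1/b\le e^D$ such rules, each of size $b$. Under $\Gamma_j$ with $j\ge1$, the rule $h_j$ has majority mass exactly $s-m$ and is adequate. Hence
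$$\mathrm{OPT}\ge s-m-e_j+e_jy_j.$$

Let $L_i$ be the value of $\hat L$ on cell $i$. The size constraint gives $\sum_iL_i\le2Ks/m\le I/16$. Put $X_j=\sum_{i\ge j}2^{j-i}L_i\in[0,2]$. Then $\sum_jX_j\le I/8$, so some $j\ge1$ has $\mathbb EX_j\le1/8$ when the records come from $\Gamma_0$.

The distributions $\Gamma_j$ and $\Gamma_0$ differ by $e_j$ on four atoms, each of mass at least $cs$ under $\Gamma_0$. Thus $\chi^2(\Gamma_j\|\Gamma_0)\le Cc_1^2/n$. For small $c_1$, the sample distributions are within total variation $1/16$. So $\mathbb EX_j\le1/4$ under $\Gamma_j$.

Only majority hires have positive quality, and their mass is at most $s-m$. With $\tau=y_j/2$, and using $e_iy_i=2^{j-i}e_jy_j$,
$$U(\hat L)\le\tau(s-m)+\mathbb E[(1-v)\hat L\,(y-\tau)_+]\le s-m-e_j+e_jy_j\big(\tfrac12+X_j\big).$$
The regret under $\Gamma_j$ is at least $e_jy_j/4\ge4^{-I-1}c_1\sqrt{s/n}$. The ratio $s/m$ depends only on $p$ and $r$, so this is the second term. ∎

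### A.4 Proof of Theorem 2

**Upper bound.** The hypothesis implies Inequality 10. Consider the functions $z=y-\tau(v)$ with $\tau(0),\tau(1)\in\Lambda\cup\{0\}$. Let $\mathcal F$ contain all $z(h-h')$, their squares, and all $vh$. Condition on Inequality 9 holding for each $\nu\in\{1/2,\gamma/4,\varepsilon\gamma/16,\lambda\}$. The complementary event, on which the AIR constraint can always be met by hiring fewer candidates, costs at most $4s/n$.

Given $z$, choose the champion $a$ as in Equation 3, and put $f_h=z(h-a)$. Now choose the challenger $a'\in\hat{\mathcal H}$ to maximize
$$\Psi(h)=\hat{\mathbb E}f_h+\tfrac\gamma4\,\hat{\mathbb E}f_h^2.$$
Define the offer probability
$$\pi(\mathbf x,v,w)=a+\frac\varepsilon4\Big[a'-a+|a'-a|\big(w-\alpha(\tau(v))\big)\Big].$$
Checking the four values of $(a,a')$ shows that $0\le\pi\le M=a+\frac\varepsilon2a'(1-a)$. Validity gives $z\,(\alpha(y)-\alpha(\tau(v)))\ge\gamma z^2$, and therefore
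$$\mathbb E[z(\pi-a)]\ge\frac\varepsilon4\big(\mathbb Ef_{a'}+\gamma\,\mathbb Ef_{a'}^2\big)\ge\frac\varepsilon4\Big(\Psi(a')-\frac{6\ell}{\gamma n}\Big).$$
The last step applies Inequality 9 to $f_{a'}$ with $\nu=\gamma/4$ and to $f_{a'}^2$ with $\nu=1/2$.

For $h\in\hat{\mathcal H}$, we have $\hat{\mathbb E}f_h\le0$. Taking $\nu=\varepsilon\gamma/16$ thus gives $\mathbb Ef_h\le\frac\varepsilon4\Psi(h)+16\ell/(\varepsilon\gamma n)$. Since $\Psi(h)\le\Psi(a')$,
$$\mathbb E[z\pi]\ge\mathbb E[zh]-\frac{18\ell}{\varepsilon\gamma n}.\tag{15}$$

Run the recursion of Lemma 3 in two dimensions on the second part of the data, with $\mu=1/\sqrt{ns}$. In round $i$, let $\tau(v)$ be $q_{i1}+(1-v)q_{i2}$ rounded down to a multiple of $1/n$. Let $\pi_i$ and $M_i$ be the resulting rules. Since $\pi_i$ is affine in $w$, the number $\tilde\pi_i=\pi_i(\mathbf x_i,v_i,\alpha(y_i))$ is the offer probability of record $i$. Use
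$$g_i=\big(s-\tilde\pi_i,\ \ s-m-(1-v_i)\tilde\pi_i\big).$$
The optimal rule satisfies $\mathbb E[h^*]\le s$ and $\mathbb E[(1-v)h^*]\le s-m$. Conditionally on earlier rounds, Inequality 15 therefore yields
$$\mathbb E[y\pi_i]+\mathbb E\langle g_i,q_i\rangle\ge\mathrm{OPT}-\frac{18\ell}{\varepsilon\gamma n}-\frac1n.$$

Let $\bar\pi=\frac1n\sum_i\pi_i$, and let its excess over capacity be
$$X=\max\{0,\ \mathbb E[\bar\pi]-s,\ \mathbb E[(1-v)\bar\pi]-(s-m)\}.$$
Each $\tilde\pi_i\in[0,1]$ has conditional mean at most $3s/2$. So each coordinate of $\bar g$ differs from the average of its conditional means by $O(\Delta)$ in expectation. By Lemma 3, $X+\frac1n\sum_i\langle g_i,q_i\rangle$ has expectation at most $C\Delta$. Hence $\mathbb E[y\bar\pi]-X$ has expectation at least $\mathrm{OPT}-O(D/(\varepsilon\gamma n)+\Delta)$.

Shortlist by Equation 4 with $S=0$. This rule has size at most $Ks$, and it is adequate by the proof of Lemma 4(a). Give each interviewee a tentative offer with probability $\bar\pi/\hat L$. Withdraw a mass $X$ of offers, starting with the majority, so that $N_0\le s-m$ and $N_0+N_1\le s$. If $N_1<m$, add minority interviewees until $N_1=m$. The hires are feasible, and these adjustments lose at most $X$ in quality. This proves the bound in Expression 7.

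**Lower bound.** Noisy interviews cannot exceed $U$, so the term $\sqrt{s/n}$ follows from Theorem 1. For the other term, use the first construction of Section A.3 with $\delta=\min\{1,8\gamma\varepsilon\}$, which the hypothesis makes admissible. Let $\rho=ud/s$ be the probability that $y=1$ in a special cell.

Observing $w$ multiplies the probability of $y=1$ by at least $(1-\gamma)/(1+\gamma)$. Outside the filler cell, therefore, $\mathbb E[y|\mathbf x,v,w]\ge\tau:=(1-\delta)\rho(1-2\gamma)_+$. Any hiring procedure obtains at most $\tau s+\mathbb E[\hat L\,(\mathbb E[y|\mathbf x,v,w]-\tau)_+]$. By the bound of $d/2$ on special cells, the average of this quantity is at most
$$\tau s+Ks\big((1-\delta)\rho-\tau\big)+\frac{\delta\rho s}2\le\rho s\Big[(1-\delta)(1+2\gamma\varepsilon)+\frac\delta2\Big]\le\rho s\Big(1-\frac\delta4\Big).$$
Since $\mathrm{OPT}\ge\rho s$, the regret is at least $d/(256n\delta)\ge cD/(\gamma\varepsilon n)$. ∎

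### A.5 Proof of Theorem 3

**The learner.** Put $\beta=1/k$ and $\theta=e^{2-k}\le1$. Give weight one to each of the $N=|\mathcal H|G(n+1)$ triples $(h,g,t)$ with $t\in\Lambda\cup\{0\}$. In round $i$, let $W_{gt}$ be the total weight of triples with group $g$ and level at most $t$. Let $A_{gt}(\mathbf x)$ be the same sum with each weight multiplied by $h(\mathbf x)$. Call $(g,t)$ *heavy* if $W_{gt}\ge\theta W_{g1}$, and *light* otherwise. Set
$$M_i(\mathbf x)=\min\Big\{1,\ \frac1{1-\beta}\max_{(g,t)\text{ heavy}}\frac{A_{gt}(\mathbf x)}{W_{gt}}\Big\}.$$
Then divide the weight of each triple $(h,g,t)$ by $1-\beta f_i$, where
$$f_i=(h(\mathbf x_i)-M_i(\mathbf x_i))\,\mathbb 1(v_i=g,\ y_i\ge t).$$
Output $\hat L=\frac1n\sum_iM_i$.

**Size.** Fix a group and let $t_0$ be its lowest heavy level. For every heavy $t$,
$$\frac{A_{gt}}{W_{gt}}\le\frac{A_{gt_0}}{W_{gt_0}}+\sum_{t'>t_0}\frac{A_{gt'}-A_{g,t'-1/n}}{W_{gt'}}.$$
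Each rule has size at most $b$, and $(W'-W)/W'\le\ln(W'/W)$ for $W'\ge W$. So the right side has mean at most $b(1+\ln(1/\theta))=b(k-1)$. Summing over groups and dividing by $1-\beta$ shows that $M_i$ has size at most $Kb$.

**Total weight.** Let $t$ be $y_i$ rounded down, and let $g=v_i$. Only the weights counted in $W_{gt}$ change. Suppose $(g,t)$ is heavy, and write $A=A_{gt}(\mathbf x_i)/W_{gt}$ and $M=M_i(\mathbf x_i)$. Their total is multiplied by
$$\frac A{1-\beta(1-M)}+\frac{1-A}{1+\beta M}.$$
This is at most one exactly when $A-M+\beta M(1-M)\le0$. That inequality holds because $M=1$ or $M\ge A/(1-\beta)$.

If $(g,t)$ is light, each affected weight grows by a fraction at most $2\beta h(\mathbf x_i)$. Light triples carry at most a fraction $\theta$ of the total weight. So the expected total weight grows by a factor of at most $1+2\beta\theta b$ per round. By Markov's inequality, the final total is at most $2nNe^{2\beta\theta bn}$ with probability at least $1-1/(2n)$.

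**Shortfall.** Fix a triple, and let $\bar f_i$ be the conditional mean of $f_i$ given the earlier records. The product $\prod_i(1-\beta f_i)/(1-\beta\bar f_i)$ has mean one. It is at least $\exp(\beta\sum_i\bar f_i)$ divided by the triple's final weight. With probability at least $1-1/(2n)$, all $N$ such products are at most $2nN$. On both events, every triple satisfies
$$\mathbb E[(h-\hat L)\,\mathbb 1(v=g,\ y\ge t)]=\frac1n\sum_i\bar f_i\le2\theta b+\frac{2\ln(2nN)}{\beta n}.$$
Since $2e^2<15$ and $\ln(2nN)\le4D+\ln G$, Inequality 8 follows.

**Lower bound.** Let $Q=\lceil k\rceil$ and $I=\lfloor k(Q+1)\rfloor+1\le(k+1)^2$. Put $e_i=b\exp(-(I-i)/Q)$ for $i=0,\dots,I$. Since $I/Q\le k+2$, we have $e_0\ge be^{-k-2}$.

For each group, create $I$ cells of probability $b$ containing only members of that group. In cell $i$, a mass $e_i$ has quality $(I+1-i)/n$. Everyone else, including a filler cell holding the remaining probability, has quality 0. Let $\mathcal H$ consist of the $GI$ single-cell rules.

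For any $L$ of size at most $Kb$, some group has $\sum_iL_i\le k$, where $L_i$ is the value of $L$ on that group's cell $i$. Suppose $\mathrm{Sh}(L)\le e_0$. Then $P_j:=\sum_{i\le j}L_ie_i\ge e_j-e_0$ for every $j$. Summation by parts gives
$$\sum_iL_i=\sum_{j<I}P_j\Big(\frac1{e_j}-\frac1{e_{j+1}}\Big)+\frac{P_I}{e_I}\ge\sum_{j=1}^I\frac{e_j-e_{j-1}}{e_j}=I\big(1-e^{-1/Q}\big)\ge\frac I{Q+1}>k,$$
a contradiction. ∎
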